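\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}

\title{Sharp convergence radius and exact convergence rate of high-index saddle dynamics on critical manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-index saddle dynamics (HiSD) locates saddle points by reversing the gradient along the lowest Hessian eigenvectors.
Luo, Yin, Zhang and Zhang proved that discrete HiSD converges linearly to a Morse--Bott manifold of saddle points from a tube whose radius is of order $\beta\mu^2/M$.
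Here $\beta$ is the step size, $\mu$ is a lower bound for the moduli of the normal eigenvalues, and $M$ is the Lipschitz constant of the Hessian.
We show, under weaker assumptions, that the radius does not shrink with the step size.
It is at least $2\mu/(5M)$ for the whole range of step sizes, and it tends to $\mu/(2M)$ as $\beta\to0$.
The constant $1/2$ is optimal under our assumptions.
If the eigenvectors have backward error $\varepsilon$, the sharp limiting radius is $(\mu-2\varepsilon)/(2M)$.
We then compute the leading term of the error.
On a manifold of index $s$ and nullity $m$, HiSD with index $s$ or $s+m$ has an exact rate and an aligned gradient for all nearby initial points outside a set of codimension at least one.
An explicit example shows that, for an intermediate index, both conclusions can fail on an open set of initial points.
\end{abstract}

\section{Introduction}

Saddle points organize an energy landscape: they separate metastable states and determine the pathways between them.
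They repel the gradient flow, so computing them requires a modified dynamics.
The dimer method \cite{HJ} and the gentlest ascent dynamics \cite{EZ} reverse the force along the lowest Hessian eigenvector and find saddle points of index one.
High-index saddle dynamics (HiSD) \cite{YZZ} reverses it along the $k$ lowest eigenvectors and is the basic tool for constructing solution landscapes \cite{YW}.

For nondegenerate saddle points, the local theory of HiSD is quantitative.
Suppose that, in a ball around the saddle point, the Hessian is $M$-Lipschitz and the moduli of its eigenvalues lie in $[\mu,L]$.
Luo, Zheng, Cheng and Zhang \cite{LZCZ} proved linear convergence of the explicit Euler scheme from the points of this ball within distance $2\mu/M$ of the saddle point.
Shi, Zhang, Zheng and Zhu \cite{SZZZ} obtained the same radius for the flow, together with explicit basins for its perturbed, coupled and accelerated versions.
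Du and Shi \cite{DS} showed that one eigenvector update per step suffices for local convergence.
Levitt and Ortner \cite{LO} estimated regions of attraction in index one and identified eigenvalue crossings as an obstruction to convergence.

Continuous symmetries and over-parameterization produce manifolds of saddle points, to which these results do not apply.
Luo, Yin, Zhang and Zhang \cite{LYZZ} analyzed HiSD near a Morse--Bott manifold $\cM$ of index $s$ and dimension $m$.
Let $r_t$ be the distance from the $t$-th iterate to $\cM$.
Their main theorem states that, for $s\le k\le s+m$, accurate eigenvectors, a step size $\beta\le2/(L+\mu)$, and an initial point in a suitable tubular neighborhood,
\begin{equation}\label{eq:old}
r_0<\hat r:=\frac{2\mu^2\beta}{(5\mu\beta+4)M}
\quad\Longrightarrow\quad
r_t\le(1+\mu\beta)^{-t}\frac{\hat r r_0}{\hat r-r_0}.
\end{equation}
They also proved that the gradient aligns with the slowest normal eigenvector, assuming that its component along this eigenvector stays above a multiple of $r_t$ for all large $t$.
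More recently, Lin, Yin and Zhang \cite{LYZ} proved local convergence of a symmetry-reduced variant of HiSD to critical group orbits, by linearization on the quotient.

To our knowledge, \eqref{eq:old} is the best explicit estimate for discrete HiSD on a critical manifold, and it leaves two questions open.
First, $\hat r$ is smaller than $\mu^2/(LM)$ and vanishes as $\beta\to0$, in contrast with the nondegenerate radius. What does degeneracy really cost?
Second, the hypothesis used for alignment concerns the whole future of the orbit. For which initial points does alignment occur?
For gradient descent near a nondegenerate minimizer, B\'egout, Bolte, Mariotti and Silva \cite{BBMS} proved generic alignment using Hartman's linearization.
In our setting the fixed points are not isolated, and the iteration map is in general only Lipschitz, or even discontinuous.

In this paper we address both questions and obtain the following results.
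\begin{itemize}
\item For every step size and every choice of directions allowed in \cite{LYZZ}, the iterates converge to a point of $\cM$ from the radius $2\mu/(5M)$, with the optimal factor $1-\mu\beta$. This radius is $1+4/(5\mu\beta)$ times $\hat r$. If the directions are eigenvectors, the radius is $(1-O(\mu\beta))\mu/(2M)$ as $\beta\to0$ (Theorem~\ref{thm:main}). The Hessian need only be Lipschitz along normal segments, and the eigenvectors may be inexact.
\item For the flow with eigenvectors of backward error $\varepsilon$, the condition $Mr_0+\varepsilon<\mu/2$ guarantees convergence (Theorem~\ref{thm:flow}). It cannot be relaxed, for the flow or for any step size (Theorem~\ref{thm:sharp}).
\item The error equals $\rho^tw$ up to an exponentially smaller remainder, where $\rho$ and the eigenspace containing $w$ are determined by the Hessian at the limit (Theorem~\ref{thm:expansion}). For $k\in\{s,s+m\}$ we have $w\ne0$ outside a set of Hausdorff dimension at most $d-1$, where $d$ is the ambient dimension (Theorem~\ref{thm:generic}). This gives the exact rate and gradient alignment with no hypothesis on the orbit.
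\item For $s<k<s+m$, an open set of initial points can have $w=0$, even with exact eigenvectors (Theorem~\ref{thm:counter}). Thus the choice of index can change the asymptotic rate.
\end{itemize}

Section~\ref{sec:pre} recalls the setting, the HiSD method and some matrix perturbation theory.
Section~\ref{sec:analysis} proves the convergence and alignment theorems.
Section~\ref{sec:examples} constructs the examples that show their sharpness, and Section~\ref{sec:conclusion} contains concluding remarks.
Two matrix lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

\subsection{Morse--Bott manifolds}

Let $E\in C^2(\R^d)$.
Throughout, $\cM$ is a closed subset of $\R^d$ which is an embedded $C^1$ submanifold of dimension $m<d$ and consists of critical points of $E$.
We assume that $\cM$ is nondegenerate in the sense of Bott \cite{Bott}, that is,
\[
\operatorname{Ker}\nabla^2E(\theta)=T_\theta\cM\qquad(\theta\in\cM),
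\]
and that $\nabla^2E(\theta)$ has exactly $s$ negative eigenvalues for each $\theta\in\cM$.

\subsection{Review of the HiSD method}

For a subspace $V\subset\R^d$, let $\cP_V$ be the orthogonal projection onto $V$, and let $R_V=I-2\cP_V$.
The position variable of $k$-HiSD obeys
\begin{equation}\label{eq:flow}
\dot\theta=-R_{V(t)}\nabla E(\theta),
\end{equation}
where $V(t)$ is spanned by $k$ orthonormal vectors that approximate the $k$ lowest eigenvectors of $\nabla^2E(\theta(t))$.
The explicit Euler scheme with step size $\beta>0$ is
\begin{equation}\label{eq:euler}
\theta^{(t+1)}=\theta^{(t)}-\beta R_{V^{(t)}}\nabla E(\theta^{(t)}),
\end{equation}
where an eigensolver supplies $V^{(t)}$ at each step.

\subsection{Matrix perturbation theory}

All norms are Euclidean or spectral.
For a real symmetric matrix $A$, we write $\lambda_1(A)\le\dots\le\lambda_d(A)$ for the eigenvalues, $A^\dagger$ for the pseudoinverse, and $|A|=(A^2)^{1/2}$.
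The commutator is $[A,B]=AB-BA$.
We use three classical facts about real symmetric matrices $A$ and $B$.
\begin{enumerate}
\item \emph{Weyl's inequality.} $|\lambda_j(A)-\lambda_j(B)|\le\|A-B\|$ for all $j$.
\item \emph{The Davis--Kahan $\sin\Theta$ theorem} \cite{DK}. Let $P_A$ and $P_B$ project onto spans of $j$ lowest eigenvectors of $A$ and $B$. If $\lambda_{j+1}(B)>\lambda_j(A)$, then $\|P_A-P_B\|\le\|A-B\|/(\lambda_{j+1}(B)-\lambda_j(A))$.
\item \emph{Rellich's theorem} \cite[Chapter II, \S6]{Kato}. The matrix $A+\tau B$ has an orthonormal eigenbasis that depends continuously on $\tau\in\R$.
\end{enumerate}

\section{Analysis of HiSD near a critical manifold}\label{sec:analysis}

A simple picture indicates what the radius should be.
Move away from $\cM$ along a normal segment of length $r$.
A normal eigenvalue can fall from $\mu$ to $\mu-Mr$, while a zero eigenvalue can rise to $Mr$.
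They meet at $r=\mu/(2M)$, and beyond this point HiSD may reverse the wrong direction.
We shall prove that, for the flow, nothing goes wrong earlier.
This requires more than a first-order perturbation argument, because the eigenvectors can turn by almost $45^\circ$ before the eigenvalues meet.

\subsection{Notations}

Let $r(\theta)=\operatorname{dist}(\theta,\cM)$ and $\cU(\delta)=\{\theta:r(\theta)<\delta\}$.
We denote by $\hat\theta$ a nearest point of $\cM$ to $\theta$; it need not be unique.
The vector $\theta-\hat\theta$ is normal to $\cM$, so it lies in $\operatorname{Im}\nabla^2E(\hat\theta)$.

\begin{assumption}\label{ass:1}
There are constants $\delta\in(0,\infty]$, $M>0$ and $0<\mu<L$ such that:
\begin{enumerate}
\item[(i)] at each point of $\cM$, the nonzero eigenvalues of $\nabla^2E$ have modulus at least $\mu$;
\item[(ii)] $\|\nabla^2E\|\le L$ in $\cU(\delta)$;
\item[(iii)] for each $\theta\in\cU(\delta)$, the Hessian is $M$-Lipschitz on the segment $[\hat\theta,\theta]$.
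\end{enumerate}
\end{assumption}

This is weaker than the standing assumption of \cite{LYZZ}.
There, the eigenvalue bounds and the Lipschitz condition hold throughout the tube, the nearest point is unique, and $M\delta\le\mu/4$.

For $\theta\in\cU(\delta)$ and $r=r(\theta)$, put
\[
H=\nabla^2E(\theta),\qquad \hat H=\nabla^2E(\hat\theta),\qquad
\bar H=\int_0^1\nabla^2E\big(\hat\theta+\tau(\theta-\hat\theta)\big)\,d\tau,
\]
and let $\Pi$ be the orthogonal projection onto $\operatorname{Im}\hat H$.
As in \cite{LZCZ,LYZZ}, integration along the segment gives
\begin{equation}\label{eq:mean}
\nabla E(\theta)=\bar H(\theta-\hat\theta),\qquad \|\bar H\|\le L,\qquad
\|\bar H-\hat H\|\le\tfrac12Mr,\qquad \|H-\bar H\|\le\tfrac12Mr.
\end{equation}
In particular,
\begin{equation}\label{eq:grad}
(\mu-\tfrac12Mr)\,r\le\|\nabla E(\theta)\|\le Lr.
\end{equation}

Let $\varepsilon\ge0$ satisfy $Mr+\varepsilon<\mu/2$, and let $\tilde H$ be symmetric with $\|\tilde H-H\|\le\varepsilon$.
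By Weyl's inequality, $\tilde H$ has $s$ eigenvalues below $-\mu/2$ and $m$ eigenvalues in $(-\mu/2,\mu/2)$, and its other eigenvalues lie above $\mu/2$.
Denote the corresponding spectral subspaces by $U_-$, $U_0$ and $U_+$.

\begin{definition}[admissible and invariant subspaces]
A subspace $V$ is \emph{$\varepsilon$-admissible} at $\theta$ if $U_-\subseteq V\subseteq U_-\oplus U_0$ for some such $\tilde H$.
It is \emph{$\varepsilon$-invariant} if, for the same $\tilde H$, we also have $\tilde HV\subseteq V$.
\end{definition}

\begin{remark}
The directions allowed in \eqref{eq:old} are those that span a $0$-admissible subspace.
For $s\le k\le s+m$, the $k$ lowest eigenvectors of $\tilde H$ span an $\varepsilon$-invariant subspace.
The number $\varepsilon$ can also be read as the residual of an eigensolver.
Suppose that $\|\cP_{V^\perp}H\cP_V\|\le\varepsilon$, and that the Rayleigh quotient of $H$ is below $\mu/2$ on $V$ and above $-\mu/2$ on $V^\perp$.
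Then $V$ is $\varepsilon$-invariant, with $\tilde H=\cP_VH\cP_V+\cP_{V^\perp}H\cP_{V^\perp}$.
\end{remark}

For $0<\beta\le2/(L+\mu)$, we set
\begin{equation}\label{eq:vartheta}
\vartheta=\frac{\beta\mu}{2-\beta L}\in(0,1].
\end{equation}
Note that $\vartheta\le\beta\mu$ when $\beta\le1/L$.

\subsection{Convergence radius of continuous HiSD}

The following lemma is the key estimate.
As $\beta\to0$, it gives a contraction up to the distance at which the eigenvalue clusters can meet.

\begin{lemma}[contraction for invariant subspaces]\label{lem:inv}
Under Assumption~\ref{ass:1}, let $\theta\in\cU(\delta)$, $0<\vartheta\le1/2$ and $2(Mr+\varepsilon)<(1-\vartheta)\mu$.
If $V$ is $\varepsilon$-invariant at $\theta$, then
\[
\|(I-\beta R_V\bar H)\Pi\|\le1-\beta\Big(\mu-\frac{2(Mr+\varepsilon)}{1-\vartheta}\Big).
\]
\end{lemma}

\begin{theorem}[convergence radius of the flow]\label{thm:flow}
Under Assumption~\ref{ass:1}, let $0\le\varepsilon<\mu/2$ and $r_c=(\mu-2\varepsilon)/(2M)$.
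Let $\theta(t)$, $t\ge0$, be a locally absolutely continuous solution of \eqref{eq:flow}, and write $r(t)=r(\theta(t))$.
Suppose that $V(t)$ is $\varepsilon$-invariant at $\theta(t)$ whenever $r(t)<\min\{\delta,r_c\}$.
If $r(0)<\min\{\delta,r_c\}$, then $r(t)$ is nonincreasing,
\[
r(t)\le\frac{r_c\,r(0)}{r_c-r(0)}\,\mathrm e^{-(\mu-2\varepsilon)t},
\]
and $\theta(t)$ converges to a point of $\cM$.
\end{theorem}

\begin{proof}
Suppose that $r<\min\{\delta,r_c\}$ at some time, and put $e=\theta-\hat\theta$.
Applying Lemma~\ref{lem:inv} to $e$ and letting $\beta\to0$ gives
\[
e^\top R_V\bar He\ge(\mu-2\varepsilon-2Mr)r^2.
\]
The function $r(\cdot)$ is locally absolutely continuous, and $r(t')\le\|\theta(t')-\hat\theta(t)\|$ with equality at $t'=t$.
Hence $r\dot r=e^\top\dot\theta$ almost everywhere, and $\dot r=0$ almost everywhere on $\{r=0\}$.
By \eqref{eq:mean},
\[
\dot r\le-(\mu-2\varepsilon)(1-r/r_c)\,r
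\]
at almost every time with $r<\min\{\delta,r_c\}$.
Thus $r$ is nonincreasing and the trajectory never leaves this tube.
The function $\omega=r/(r_c-r)$ satisfies $\dot\omega\le-(\mu-2\varepsilon)\omega$, and $r\le r_c\omega$ gives the stated bound.
Finally, $\|\dot\theta\|\le Lr$ is integrable, so $\theta(t)$ has a limit, which lies in the closed set $\cM$.
\end{proof}

Unlike the continuous-time theorem of \cite{LYZZ}, this result does not assume that the trajectory stays in the tube.

\subsection{Convergence radius of discrete HiSD}

To cover large step sizes and arbitrary directions in $U_0$, we need a second estimate.
The one-step bound of \cite{LYZZ} contains a term $2Mr^2/\mu$ without a factor $\beta$, which comes from the component of $\theta-\hat\theta$ in $U_0$.
This component is orthogonal to the contracted one, and using the orthogonality removes the term.

\begin{lemma}[contraction for admissible subspaces]\label{lem:adm}
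Under Assumption~\ref{ass:1}, let $\theta\in\cU(\delta)$, $0<\beta\le2/(L+\mu)$ and $\frac52Mr+3\varepsilon<\mu$.
If $V$ is $\varepsilon$-admissible at $\theta$, then
\[
\|(I-\beta R_V\bar H)\Pi\|\le1-\beta\big(\mu-\tfrac52Mr-3\varepsilon\big).
\]
\end{lemma}

We can now state the main theorem. Write $r_t=r(\theta^{(t)})$.

\begin{theorem}[convergence radius and linear rate]\label{thm:main}
Under Assumption~\ref{ass:1}, consider \eqref{eq:euler} with $0<\beta\le2/(L+\mu)$ in either of the following cases.
\begin{enumerate}
\item[(A)] The subspaces $V^{(t)}$ are $\varepsilon$-admissible, and
\[
\mu_\varepsilon=\mu-3\varepsilon>0,\qquad r_*=\frac{2\mu_\varepsilon}{5M}.
\]
\item[(B)] The subspaces $V^{(t)}$ are $\varepsilon$-invariant, $\vartheta\le1/2$, and
\[
\mu_\varepsilon=\mu-\frac{2\varepsilon}{1-\vartheta}>0,\qquad r_*=\frac{(1-\vartheta)\mu-2\varepsilon}{2M}.
\]
\end{enumerate}
The condition on $V^{(t)}$ is required only at steps with $r_t<\min\{\delta,r_*\}$.
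Put $q=\beta\mu_\varepsilon\in(0,1)$.
If $r_0<\min\{\delta,r_*\}$, then for all $t\ge0$,
\begin{equation}\label{eq:onestep}
r_{t+1}\le\Big(1-q+q\frac{r_t}{r_*}\Big)r_t\le r_t .
\end{equation}
Moreover, $\theta^{(t)}$ converges to a point $\theta^\infty\in\cM$, and with $K=(1-r_0/r_*)^{-1/(1-q)}$,
\begin{equation}\label{eq:rate}
r_t\le Kr_0(1-q)^t,\qquad
\|\theta^{(t)}-\theta^\infty\|\le\frac{L}{\mu_\varepsilon}Kr_0(1-q)^t.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $r_t<\min\{\delta,r_*\}$.
By \eqref{eq:mean} at $\theta=\theta^{(t)}$,
\[
r_{t+1}\le\|\theta^{(t+1)}-\hat\theta^{(t)}\|
=\big\|(I-\beta R_{V^{(t)}}\bar H)\Pi(\theta^{(t)}-\hat\theta^{(t)})\big\|.
\]
Lemma~\ref{lem:adm} in case (A), or Lemma~\ref{lem:inv} in case (B), gives \eqref{eq:onestep} at this step.
By induction, \eqref{eq:onestep} holds at all steps.

Let $u_t=r_t/r_*$.
From \eqref{eq:onestep} we get $1-u_{t+1}\ge(1-u_t)(1+qu_t)$, and therefore $\prod_{j\ge0}(1+qu_j)\le(1-u_0)^{-1}$.
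Bernoulli's inequality gives
\[
1-q+qu_j=(1-q)\Big(1+\frac{qu_j}{1-q}\Big)\le(1-q)(1+qu_j)^{1/(1-q)}.
\]
Multiplying over $j<t$ proves the first bound in \eqref{eq:rate}.
By \eqref{eq:grad}, $\|\theta^{(j+1)}-\theta^{(j)}\|\le\beta Lr_j$.
Summing over $j\ge t$ proves convergence and the second bound.
\end{proof}

\begin{remark}
Take $\varepsilon=0$.
In case (A), \eqref{eq:onestep} reads
\[
r_{t+1}\le(1-\mu\beta)r_t+\tfrac52M\beta r_t^2.
\]
This is the recursion from which \cite{LYZZ} derives \eqref{eq:old}, with the term $2Mr_t^2/\mu$ deleted.
The radius grows by the factor
\[
\frac{r_*}{\hat r}=1+\frac4{5\mu\beta}>1+\frac{2L}{5\mu}.
\]
Since $\delta\le\mu/(4M)$ in \cite{LYZZ}, the iterates converge from every point of the tube considered there, for every allowed step size.
In case (B) with $\beta=1/L$ and $L\ge2\mu$, the radius is $(1-\mu/L)\mu/(2M)$, whereas $\hat r<(\mu/L)\,\mu/(2M)$.
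The factor $1-\mu\beta$ is attained by a quadratic energy whose nonzero Hessian eigenvalues are $\pm\mu$.
\end{remark}

\subsection{Exact rate and gradient alignment}

The number $\mu$ is a lower bound over all of $\cM$, whereas the actual rate depends on the limit point.
To identify this rate, we use the full Lipschitz condition, as \cite{LYZZ} does.

\begin{assumption}\label{ass:2}
For all $\theta,\theta'\in\cU(\delta)$, $\|\nabla^2E(\theta)-\nabla^2E(\theta')\|\le M\|\theta-\theta'\|$.
\end{assumption}

In this subsection $\varepsilon=0$, and $P_\pm(\theta)$ denotes the projection onto the subspace $U_\pm$ of $\nabla^2E(\theta)$.
For $\theta,\theta'\in\cU(\min\{\delta,\mu/(2M)\})$, the Davis--Kahan theorem gives
\begin{equation}\label{eq:DK}
\|P_\pm(\theta)-P_\pm(\theta')\|\le\frac{M\|\theta-\theta'\|}{\mu-Mr(\theta)-Mr(\theta')}.
\end{equation}
For $p\in\cM$, let $\lambda_*(p)$ be the smallest nonzero eigenvalue of $|\nabla^2E(p)|$, and let $\cE(p)$ be its eigenspace.
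We make no assumption on $\dim\cE(p)$, which may vary along $\cM$.

\begin{theorem}[leading term of the error]\label{thm:expansion}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let an orbit satisfy the hypotheses of Theorem~\ref{thm:main} with $\varepsilon=0$ and $\beta<1/L$.
Put $H_\infty=\nabla^2E(\theta^\infty)$, $\cE=\cE(\theta^\infty)$ and $\rho=1-\beta\lambda_*(\theta^\infty)$.
Then there are $w\in\cE$ and $\gamma\in(0,\rho)$ such that
\begin{equation}\label{eq:expansion}
\theta^{(t)}-\theta^\infty=\rho^tw+O(\gamma^t),\qquad
\nabla E(\theta^{(t)})=\rho^tH_\infty w+O(\gamma^t).
\end{equation}
Moreover, there are $c_0,C>0$, depending only on $\mu,L,M,\delta,\beta$, such that $r_0\le c_0$ implies
\begin{equation}\label{eq:w0}
\|H_\infty w-\cP_\cE\nabla E(\theta^{(0)})\|\le Cr_0^2.
\end{equation}
\end{theorem}

\begin{proof}
Write $x_t=\theta^{(t)}-\theta^\infty$, $g_t=\nabla E(\theta^{(t)})$ and $R_t=R_{V^{(t)}}$.
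Constants $C$ depend only on $\mu,L,M,\delta,\beta$.
After discarding finitely many steps, we may assume that $r_0\le c_0$.
If $c_0$ is small enough, \eqref{eq:rate} gives
\begin{equation}\label{eq:summable}
\sum_{t\ge0}\|x_t\|\le Cr_0<\min\{\delta,\mu/(4M)\}.
\end{equation}
We also have $r_t\le\|x_t\|$ and $\|x_{t+1}\|\le2\|x_t\|$.

Admissibility gives $R_tP_\pm(\theta^{(t)})=\pm P_\pm(\theta^{(t)})$.
The projection onto $\operatorname{Im}H_\infty$ is $\Pi_\infty=P_+(\theta^\infty)+P_-(\theta^\infty)$, and $H_\infty=\Pi_\infty H_\infty$.
Hence \eqref{eq:DK} yields
\begin{equation}\label{eq:RH}
\big\|H_\infty R_t-|H_\infty|\big\|=\big\|R_tH_\infty-|H_\infty|\big\|\le C\|x_t\|.
\end{equation}
Taylor's formula on the segment $[\theta^{(t)},\theta^{(t+1)}]$, which lies in $\cU(\delta)$ by \eqref{eq:summable}, gives
\[
\|g_{t+1}-(I-\beta H_\infty R_t)g_t\|\le C\|x_t\|\|g_t\|.
\]
By \eqref{eq:mean} and \eqref{eq:grad} at $\theta=\theta^{(t)}$,
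\[
\|(I-\Pi_\infty)g_t\|=\|(I-\Pi_\infty)(\bar H-H_\infty)(\theta^{(t)}-\hat\theta^{(t)})\|\le C\|x_t\|\|g_t\|.
\]
Combining the last three estimates, we obtain
\begin{equation}\label{eq:grec}
g_{t+1}=Bg_t+h_t,\qquad B=(I-\beta|H_\infty|)\Pi_\infty,\qquad \|h_t\|\le C\|x_t\|\|g_t\|.
\end{equation}

The matrix $B$ is positive semidefinite.
Its largest eigenvalue is $\rho\in[1-\beta L,1-\beta\mu]$, with eigenspace $\cE$.
By \eqref{eq:summable} and \eqref{eq:grec},
\[
\|g_t\|\le\|g_0\|\prod_{j<t}(\rho+C\|x_j\|)\le Cr_0\rho^t.
\]
Since $x_t=\beta\sum_{j\ge t}R_jg_j$, it follows that $\|x_t\|\le Cr_0\rho^t$ and $\|h_t\|\le Cr_0^2\rho^{2t}$.
The matrix $H_\infty$ maps $\cE$ bijectively onto itself, so we can define $w\in\cE$ by
\[
H_\infty w=\cP_\cE\Big(g_0+\sum_{j\ge0}\rho^{-j-1}h_j\Big).
\]
This gives \eqref{eq:w0} and $\cP_\cE g_t=\rho^tH_\infty w+O(\rho^{2t})$.

Choose $\gamma$ with $\max\{\rho^2,\|B\cP_{\cE^\perp}\|\}<\gamma<\rho$.
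Then \eqref{eq:grec} gives $\cP_{\cE^\perp}g_t=O(\gamma^t)$, which proves the expansion of $g_t$.
By \eqref{eq:RH}, $\beta R_jg_j=(1-\rho)\rho^jw+O(\gamma^j)$.
Summing over $j\ge t$ proves the expansion of $x_t$.
\end{proof}

Suppose that $w\ne0$.
Since $w$ is normal to $\cM$ at $\theta^\infty$, \eqref{eq:expansion} implies
\begin{equation}\label{eq:align}
\frac{r_t}{\rho^t}\to\|w\|>0,\qquad
\frac{\|\cP_{\cE^\perp}\nabla E(\theta^{(t)})\|}{\|\cP_\cE\nabla E(\theta^{(t)})\|}=O\big((\gamma/\rho)^t\big).
\end{equation}
So the rate is exactly $\rho$, and the gradient aligns with $\cE$ exponentially fast.
When $\dim\cE=1$, the corresponding eigenline of $\nabla^2E(\theta^{(t)})$ tends to $\cE$, and \eqref{eq:align} gives the conclusion of the alignment theorem of \cite{LYZZ}.

\begin{remark}\label{rem:cusp}
Estimate \eqref{eq:w0} gives a criterion that involves only the initial point and holds for every $k\in[s,s+m]$.
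Let $\dim\cE(p)=1$, and let $u(\theta)$ be the corresponding unit eigenvector of $\nabla^2E(\theta)$, chosen to be Lipschitz near $p$.
For $\theta^{(0)}$ near $p$ we have $\|\theta^{(0)}-\theta^\infty\|=O(r_0)$, and hence
\[
\lambda_*(\theta^\infty)\|w\|=|u(\theta^{(0)})^\top\nabla E(\theta^{(0)})|+O(r_0^2).
\]
Thus \eqref{eq:align} holds once $|u(\theta^{(0)})^\top\nabla E(\theta^{(0)})|$ exceeds a fixed multiple of $r_0^2$.
\end{remark}

For $k=s$ and $k=s+m$, there is only one $0$-admissible subspace of dimension $k$, so the initial point determines the orbit.
We call an initial point \emph{exceptional} if its orbit has $w=0$.
The next proof uses a Lyapunov--Perron estimate with the limit point as a parameter, followed by the covering argument familiar from saddle avoidance \cite{Lee}.
Its last step adapts an argument of Mu\c{s}at and Boumal \cite{MB}.

\begin{theorem}[generic exact rate and gradient alignment]\label{thm:generic}
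Under Assumptions~\ref{ass:1} and~\ref{ass:2}, let $k\in\{s,s+m\}$, $\varepsilon=0$ and $0<\beta<1/L$.
Put
\[
\delta_1=\min\Big\{\delta,\frac{(1-\beta L)\mu}{2M}\Big\}.
\]
Then \eqref{eq:align} holds for all $\theta^{(0)}\in\cU(\delta_1)$ outside a set of Hausdorff dimension at most $d-1$.
For almost every $\beta\in(0,1/L)$, it holds for almost every $\theta^{(0)}$ in the whole tube $\cU(\min\{\delta,r_*\})$ of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
The reflection is $R(\theta)=I-2P_-(\theta)$ if $k=s$, and $R(\theta)=2P_+(\theta)-I$ if $k=s+m$.
The iteration map is $\Phi(\theta)=\theta-\beta R(\theta)\nabla E(\theta)$.
We have $\vartheta<\beta L$.
Hence Theorem~\ref{thm:main} applies in $\cU(\delta_1)$, by case (B) if $\beta L\le1/2$ and by case (A) otherwise.
In particular, $\Phi$ maps $\cU(\delta_1)$ into itself.

\emph{Step 1: orbits that converge too fast.}
For $p\in\cM$ and small $x$,
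\[
\Phi(p+x)-p=A(p,x)x,\qquad A(p,x)=I-\beta R(p+x)\int_0^1\nabla^2E(p+\tau x)\,d\tau.
\]
By \eqref{eq:DK}, $A$ is locally Lipschitz in $(p,x)$, and $A(p,0)=I-\beta|\nabla^2E(p)|$.
For a rational $\gamma\in(0,1)$, let $\cM_\gamma$ be the set of $p\in\cM$ such that $\gamma<1-\beta\lambda_*(p)$ and $\gamma$ is not an eigenvalue of $A(p,0)$.

Fix $p_0\in\cM_\gamma$ and put $A_0=A(p_0,0)$.
Let $Q$ be the spectral projection of $A_0$ for the eigenvalues below $\gamma$.
It annihilates $T_{p_0}\cM\oplus\cE(p_0)$, so its rank is at most $d-m-1$.
For a small $\nu>0$, let $S(p_0,\gamma)$ be the set of initial points whose orbit has a limit $p\in\cM$ with
\[
\|p-p_0\|<\nu,\qquad \|\theta^{(t)}-p\|\le\nu\gamma^t\quad(t\ge0).
\]

Take two such orbits, $p+x_t$ and $p'+x_t'$.
Set $D_t=x_t-x_t'$ and $N=\sup_t\gamma^{-t}\|D_t\|<\infty$.
Then $D_{t+1}=A_0D_t+h_t$, where
\[
h_t=\big(A(p,x_t)-A_0\big)D_t+\big(A(p,x_t)-A(p',x_t')\big)x_t'.
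\]
Hence $\|h_t\|\le C\nu\gamma^t(N+\|p-p'\|)$, with $C$ independent of $\nu$.
We solve the recursion forward on $\operatorname{Im}Q$.
We solve it backward on $\operatorname{Ker}Q$, where all eigenvalues of $A_0$ exceed $\gamma$, so that the boundary term at infinity vanishes.
This gives
\[
D_t=A_0^tQD_0+\sum_{j<t}A_0^{t-1-j}Qh_j-\sum_{j\ge t}A_0^{t-1-j}(I-Q)h_j.
\]
Summing the geometric series, we find $N\le\|QD_0\|+C'\nu(N+\|p-p'\|)$, with $C'$ independent of $\nu$.

Fix $\nu=\nu(p_0,\gamma)$ so small that $C'\nu\le1/2$.
Then $N\le2\|QD_0\|+\|p-p'\|$, and so
\[
\|(p+x_0)-(p'+x_0')\|\le2\|p-p'\|+2\|Qx_0-Qx_0'\|.
\]
Thus a point of $S(p_0,\gamma)$ is a Lipschitz function of the pair $(p,Qx_0)\in\cM\times\operatorname{Im}Q$.
This product is a $C^1$ manifold of dimension at most $d-1$, so $S(p_0,\gamma)$ has Hausdorff dimension at most $d-1$.

\emph{Step 2: a countable cover.}
For each rational $\gamma$, countably many of the balls $\{\|p-p_0\|<\nu(p_0,\gamma)\}$ cover $\cM_\gamma$.
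Let $S$ be the union of the corresponding sets $S(p_0,\gamma)$ over all these balls and all $\gamma$.
Its dimension is at most $d-1$.
If $w=0$, then $\theta^{(t)}-\theta^\infty=O(\gamma^t)$ for some $\gamma<\rho$.
After increasing $\gamma$ slightly, we may assume that it is rational and that $\theta^\infty\in\cM_\gamma$.
Then $\theta^{(T)}\in S$ for all large $T$.
So the exceptional set is contained in $\bigcup_{T\ge0}\Phi^{-T}(S)$.

\emph{Step 3: preimages.}
Each point of $\cU(\delta_1)$ lies in an open ball contained in some $\cU(\bar r)$ with $\bar r<\delta_1$.
By \eqref{eq:grad} and \eqref{eq:DK}, the Lipschitz constant of $\beta R\nabla E$ on this ball is at most
\[
\beta L\Big(1+\frac{2M\bar r}{\mu-2M\bar r}\Big)=\frac{\beta L\mu}{\mu-2M\bar r}<1.
\]
Hence $\Phi$ is locally bi-Lipschitz on $\cU(\delta_1)$, and taking preimages there does not increase Hausdorff dimension.
This proves the first assertion.

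For the second assertion, the field $R\nabla E$ is locally Lipschitz on $\cU(\min\{\delta,\mu/(2M)\})$ and does not depend on $\beta$.
By Rademacher's theorem, it is differentiable almost everywhere.
At each point of differentiability, $\det D\Phi$ vanishes for only finitely many $\beta$.
By Fubini's theorem, for almost every $\beta$ we have $\det D\Phi\ne0$ almost everywhere.
For such $\beta$, the area formula shows that preimages of null sets under $\Phi$ are null, and Step 2 completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

We now show that the constant $1/2$ in Theorems~\ref{thm:flow} and~\ref{thm:main} is optimal, and that the restriction on $k$ in Theorem~\ref{thm:generic} cannot be dropped.

\subsection{Optimality of the radius}

\begin{theorem}[divergence beyond the radius]\label{thm:sharp}
Let $s,m\ge1$, $d>s+m$ and $s\le k\le s+m$.
Let $0<\mu<L$, $M>0$, $\varepsilon\ge0$ and $r_0>0$ satisfy $Mr_0+\varepsilon>\mu/2$.
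Then there are a smooth energy satisfying Assumption~\ref{ass:1} with $\delta=\infty$, a symmetric matrix $\Xi$ with $\|\Xi\|\le\varepsilon$, and an initial point at distance $r_0$ from $\cM$, with the following property.
If $V$ is spanned by $k$ lowest eigenvectors of $\nabla^2E+\Xi$ at every point, then $r_t\to\infty$ in \eqref{eq:euler} for every $\beta>0$, and \eqref{eq:flow} has a solution with $r(t)\to\infty$.
\end{theorem}

\begin{proof}
Suppose first that $k>s$.
Choose a smooth nondecreasing function $\psi:\R\to[0,\mu]$ that vanishes on a neighborhood of $(-\infty,0]$, is constant for large arguments, and satisfies
\[
\max\psi'<M,\qquad \psi(r_0)+\varepsilon>\mu/2.
\]
Define $f$ by $f''=\mu-\psi$ and $f(0)=f'(0)=0$.
For $\theta=(x,y,z_-,z_+)\in\R^m\times\R\times\R^s\times\R^{d-m-s-1}$ and $\nu>0$, set
\begin{equation}\label{eq:ex1}
E(\theta)=f(y)+\nu^2\psi(y)\sum_{i=1}^m\Big(1-\cos\frac{x_i}{\nu}\Big)+\frac\mu2\big(\|z_+\|^2-\|z_-\|^2\big).
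\end{equation}
Then $\cM=\R^m\times\{0\}$ is a critical manifold of index $s$, and its normal eigenvalues are $\pm\mu$.
The Hessian depends only on $(x,y)$ and equals
\[
\operatorname{diag}\Big(\psi(y)\cos\frac{x_1}\nu,\dots,\psi(y)\cos\frac{x_m}\nu,\ \mu-\psi(y),\ -\mu I,\ \mu I\Big)
\]
up to a remainder which, together with its $y$-derivative, is uniformly $O(\nu)$.
The coordinate $x$ is constant on normal segments.
So Assumption~\ref{ass:1} holds with $\delta=\infty$ when $\nu$ is small.

Let $\Xi=\varepsilon\operatorname{diag}(I_m,-1,0,0)$, and consider the ray $x=0$, $z_\pm=0$, $y\ge r_0$.
On this ray the remainder vanishes and $\nabla E=f'(y)e_y$, where $e_y$ is the unit vector in the $y$-direction.
Exactly $s+1$ eigenvalues of $\nabla^2E+\Xi$ lie below $\mu/2$, namely those of the $z_-$-directions and of $e_y$.
Therefore $e_y\in V$.
An orbit starting at $y=r_0$ stays on the ray and obeys $y\mapsto y+\beta f'(y)$, and the solution of $\dot y=f'(y)$ on the ray solves \eqref{eq:flow}.
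Since $f'(y)\ge f'(r_0)>0$ there, $y\to\infty$.

For $k=s$, carry out the construction with Morse index $d-s-m$ and HiSD index $d-s$, and then replace $(E,\Xi,V)$ by $(-E,-\Xi,V^\perp)$.
This leaves $R_V\nabla E$ unchanged.
\end{proof}

Consequently, under Assumption~\ref{ass:1} the optimal radius of the flow is exactly $(\mu-2\varepsilon)/(2M)$.
For the Euler scheme with exact eigenvectors, it lies between $\max\{\frac25,\frac{1-\vartheta}2\}\,\mu/M$ and $\mu/(2M)$.

\begin{remark}\label{rem:full}
The energy \eqref{eq:ex1} has a large Hessian Lipschitz constant in the tangential directions.
If Assumption~\ref{ass:2} is imposed as well, the optimal radius is still at most $\mu/M$.
To see this, delete the middle term of \eqref{eq:ex1} and take $f''(y)=\max\{\mu-M|y|,-\mu\}$.
For $k>s$ and $\mu/M<y<2\mu/M$, we have $f''(y)<0<f'(y)$ and $e_y\in V$.
The flow, and the iteration with $\beta\mu\le1$, then increase $y$ toward $2\mu/M$.
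The case $k=s$ follows by the same change of sign as above.
\end{remark}

\subsection{HiSD with an intermediate index}

When $s<k<s+m$, the subspace $V$ jumps where two of the small eigenvalues cross.
Crossings can attract the index-one dynamics away from critical points \cite{LO}.
In the next example they have a different effect: repeated switching keeps the slowest mode suppressed while the orbit converges.

\begin{theorem}[failure of alignment on an open set]\label{thm:counter}
For each $\beta\in(0,1/40]$ there is a smooth energy on $\R^5$ with a critical manifold $\cM$ on which the Hessian eigenvalues are $-2,0,0,1,2$, such that the following hold.
\begin{enumerate}
\item[(i)] Assumptions~\ref{ass:1} and~\ref{ass:2} are satisfied with $\mu=1$, $L=3$ and some $M,\delta>0$.
\item[(ii)] There is an open set of initial points, meeting every tube around $\cM$, from which $2$-HiSD with exact eigenvectors converges to a point of $\cM$ with $w=0$. Along these orbits,
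\[
r_t\asymp(1-2\beta)^t,\qquad
\frac{\|\cP_\cE\nabla E(\theta^{(t)})\|}{\|\nabla E(\theta^{(t)})\|}\to0.
\]
\end{enumerate}
If the second and third eigenvalues coincide at an iterate, either of the two eigenvectors specified in the proof may be used.
\end{theorem}

\begin{proof}
\emph{Step 1: the energy.}
Put
\[
\rho=1-\beta,\qquad \tau=1-2\beta,\qquad c=\frac{\beta}{\rho-\tau^6},\qquad b=5\beta(1+c\tau^6),
\]
and define polynomials in $x$ by
\[
\phi=\frac{1+c}6x^3-x,\qquad
p_1=-\frac{36c\beta\tau^5x\phi}{\rho-\tau^{10}},\qquad
p_2=-\frac{\beta(5+6c\tau^6)\phi'}{\rho-\tau^{12}}.
\]
Choose polynomials $h_1,h_2$ with
\[
h_1''=p_1+18(\phi')^2,\qquad h_2''=p_2+1-cx\phi''.
\]
Let $\chi$ be smooth, compactly supported, and equal to $1$ on $[-1,1]$.
For $\theta=(x,\xi,z,u)\in\R\times\R^2\times\R\times\R$, write $y=\|\xi\|-1$.
For $\|\xi\|\ge1/2$, set $E=F(x,y,z)-u^2$, where
\[
F=\tfrac12y^2+z^2+\chi(x)\big[(\phi(x)+xy)z^6+h_1(x)z^{10}+h_2(x)z^{12}\big],
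\]
and extend $E$ smoothly to $\R^5$.
The cylinder $\cM=\{y=z=u=0\}$ is a critical manifold with the stated eigenvalues, so $s=1$ and $m=2$.
The space $\cE$ is the radial direction in the $\xi$-plane.
The third derivatives of $E$ are bounded in a tube around $\cM$, which gives (i).

Define
\[
G=y-cxz^6-p_1(x)z^{10}-p_2(x)z^{12},\qquad
\Omega=\{|x|\le\nu,\ 0<z\le\nu,\ |G|\le2bz^{12}\},
\]
where $\nu>0$ is small.
The estimates below hold uniformly in $\Omega$, with constants independent of $\nu$.
In $\Omega$ we have $y=cxz^6+O(z^{10})$ and
\[
F_x=\phi'z^6+O(z^{10}),\qquad F_y=y+xz^6,\qquad F_z=2z+6\phi z^5+O(z^9).
\]

\emph{Step 2: the two small eigenvalues.}
By rotational symmetry in $\xi$, the Hessian of $E$ splits into three blocks.
They are the $3\times3$ Hessian of $F$, the eigenvalue $-2$ in the $u$-direction, and the eigenvalue $\ell'=F_y/(1+y)$ in the angular direction.
The Hessian of $F$ is
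\[
\begin{pmatrix}F_{xx}&n^\top\\ n&B\end{pmatrix},\qquad
F_{xx}=\phi''z^6+h_1''z^{10}+h_2''z^{12},
\]
with $n=(z^6,6\phi'z^5)^\top+O(z^9)$ and $B=\operatorname{diag}(1,2)+O(z^4)$.
Its smallest eigenvalue $\ell$ is $O(z^4)$ by Weyl's inequality.
This eigenvalue satisfies $\ell=F_{xx}-n^\top(B-\ell I)^{-1}n$, and its unit eigenvector $v$ is proportional to $(1,-(B-\ell I)^{-1}n)$.
Hence
\begin{gather*}
\ell=F_{xx}-18(\phi')^2z^{10}-z^{12}+O(z^{14}),\\
v=(1,-z^6,-3\phi'z^5)^\top+O(z^9),\qquad v^\top\nabla F=-5\phi'z^6+O(z^{10}).
\end{gather*}
By the choice of $h_1$ and $h_2$, we have $(1+y)\ell=\phi''z^6+p_1z^{10}+p_2z^{12}+O(z^{14})$.
Since $\phi''=(1+c)x$, this gives
\begin{equation}\label{eq:switch}
(1+y)(\ell'-\ell)=G+O(z^{14}).
\end{equation}

\emph{Step 3: one iteration.}
The algorithm reverses the $u$-direction and one further direction.
That direction is $v$ if $\ell<\ell'$ and the angular direction if $\ell>\ell'$; at a tie it is either of these two.
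Let $\sigma=1$ if $v$ is reversed, and $\sigma=0$ otherwise.
The gradient has no angular component, so $\xi/\|\xi\|$ does not change.
Marking the next iterate by a superscript $+$, we have $u^+=\tau u$, and $(x,y,z)$ changes by $-\beta\nabla F+2\beta\sigma(v^\top\nabla F)v$.
Therefore
\begin{align*}
x^+&=x-\beta(1+10\sigma)\phi'z^6+O(z^{10}),\\
y^+&=\rho y-\beta xz^6+10\beta\sigma\phi'z^{12}+O(z^{14}),\\
z^+&=\tau z-6\beta\phi z^5+O(z^9).
\end{align*}
Substitution into $G$ gives
\begin{align*}
G^+-\rho G={}&\big[c(\rho-\tau^6)-\beta\big]xz^6+\big[36c\beta\tau^5x\phi+(\rho-\tau^{10})p_1\big]z^{10}\\
&+\big[10\beta\sigma\phi'+c\beta\tau^6(1+10\sigma)\phi'+(\rho-\tau^{12})p_2\big]z^{12}+O(z^{14}).
\end{align*}
The first two brackets vanish, and the third equals $b(2\sigma-1)\phi'$.
Since $\phi'=-1+O(x^2)$, the variable $\omega=G/(bz^{12})\in[-2,2]$ satisfies
\[
\omega^+=\tau^{-12}\big(\rho\omega-(2\sigma-1)\big)+O(\nu^2).
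\]
By \eqref{eq:switch}, $-O(\nu^2)\le(2\sigma-1)\omega\le2$, and so $|\rho\omega-(2\sigma-1)|\le1+O(\nu^2)$.
As $\tau^{-12}\le0.95^{-12}<1.9$, we conclude that $|\omega^+|<2$ when $\nu$ is small.

\emph{Step 4: an open set of trapped orbits.}
For small $\nu$ we have $0<z^+\le\rho z$ in $\Omega$.
Hence the total displacement of $x$, while an orbit remains in $\Omega$, is $O(\nu^6)<\nu/2$.
By induction, every orbit starting in the open set
\[
\{|x|<\nu/2,\ 0<z<\nu,\ |G|<2bz^{12},\ |u|<\nu\}
\]
remains in $\Omega$ and converges to a point of $\cM$.
This set meets every tube around $\cM$.
Along such an orbit, $z_{t+1}=\tau z_t(1+O(z_t^4))$, so $z_t\asymp\tau^t$.
Also $y_t=O(z_t^6)$ and $u_t=\tau^tu_0$.
Thus $r_t\asymp\tau^t=o(\rho^t)$, which forces $w=0$.
Finally, $\|\cP_\cE\nabla E\|=|F_y|=O(z_t^6)$, whereas $\|\nabla E\|\ge z_t$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

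We have shown that Morse--Bott degeneracy costs only a constant factor in the convergence radius of HiSD.
When the Hessian is Lipschitz along normal segments, the threshold is $Mr_0+\varepsilon=\mu/2$, both for the flow and in the limit of small steps.
For the indices $s$ and $s+m$, almost every nearby orbit converges at the rate of the slowest normal eigenvalue at its limit, and its gradient aligns with the corresponding eigenspace.
For intermediate indices this can fail on an open set, and Remark~\ref{rem:cusp} gives a sufficient condition on the initial point.

Some questions remain open.
Under the full Lipschitz condition, we have only located the optimal radius of the flow between $\mu/(2M)$ and $\mu/M$ (Remark~\ref{rem:full}).
The exact dependence of the discrete radius on $\beta$ is also undetermined.
Finally, we treated the accuracy of the eigensolver as a hypothesis, and we did not consider momentum.
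Sharp radii for the coupled and accelerated dynamics would be a natural next step.

\appendix
\section{Proofs of lemmas}\label{app}

In both proofs, $\tilde H$ is the matrix associated with $V$, and
\[
R=R_V,\qquad \Pi_0=I-\Pi,\qquad a=\tfrac12Mr,\qquad b=\tfrac12Mr+\varepsilon,\qquad \eta=a+b.
\]
By \eqref{eq:mean},
\begin{equation}\label{eq:config}
\|\bar H\|\le L,\qquad \|\bar H-\hat H\|\le a,\qquad \|\tilde H-\bar H\|\le b.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
If $\eta=0$, then $R\bar H=|\hat H|$, and the claim follows from $\beta\le2/(L+\mu)$.
So let $\eta>0$, and put $\kappa_*=\mu-2\eta/(1-\vartheta)>0$.
Keep $\hat H$ fixed.
Call a triple $(\bar H,\tilde H,R)$ of symmetric matrices a \emph{configuration} if \eqref{eq:config} holds, $R^2=I$ and $[R,\tilde H]=0$.
We first show that $\sigma=\|(I-\beta R\bar H)\Pi\|$ lies outside the interval $(1-\beta\kappa_*,1]$ for every configuration.
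We then connect the given configuration to one for which $\sigma$ lies below this interval.

\emph{Step 1: a forbidden interval.}
Suppose that $\sigma=1-\beta\kappa$ with $0\le\kappa<\kappa_*$.
Put $Z=R\bar H$ and $Y=Z-Z^\top=[R,\bar H-\tilde H]$.
Then
\[
\|Y\|\le2b,\qquad \|\Pi_0Z^\top\|=\|\Pi_0(\bar H-\hat H)R\|\le a.
\]
Choose unit singular vectors $e\in\operatorname{Im}\Pi$ and $f$ with
\[
(I-\beta Z)e=\sigma f,\qquad \Pi(I-\beta Z^\top)f=\sigma e.
\]
Let $p=e+f$ and $n=e-f$. Then $\Pi_0p=-\Pi_0n$.
The two singular vector equations give $\Pi Ze+\Pi Z^\top f=\kappa\Pi p$, that is, $\Pi Zp=\kappa\Pi p+\Pi Yf$.
Also $\Pi_0Zp=\Pi_0Yp+\Pi_0Z^\top p$.
Using $f=(p-n)/2$, we obtain
\begin{equation}\label{eq:Zp}
Zp=\kappa\Pi p+\zeta,\qquad
\zeta=\big(\tfrac12\Pi+\Pi_0\big)Yp+\Pi_0Z^\top p-\tfrac12\Pi Yn,
\end{equation}
and hence $\|\zeta\|\le(a+2b)\|p\|+b\|n\|$.
On the other hand, $\|Zp\|=\|\bar Hp\|\ge\mu\|\Pi p\|-a\|p\|$.
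Therefore
\begin{equation}\label{eq:first}
(\mu-\kappa)\|\Pi p\|\le2\eta\|p\|+\eta\|n\|.
\end{equation}

Next we show that $n$ is small compared with $p$.
The first singular vector equation gives $2Ze=\kappa p+(2/\beta-\kappa)n$.
Subtracting \eqref{eq:Zp}, we get
\[
Zn=(2/\beta-\kappa)n-\kappa\Pi_0n-\zeta.
\]
Since $\|Z\|\le L$ and $2/\beta-L=\mu/\vartheta$, it follows that
\[
(\mu/\vartheta-2\kappa-\eta)\|n\|\le2\eta\|p\|.
\]
From $\kappa\le\mu-2\eta$, $\vartheta\le1/2$ and $\mu\ge2\eta$, we have
\[
\mu/\vartheta-2\kappa-\eta\ge\mu(1/\vartheta-2)+3\eta\ge2\eta(1/\vartheta-1/2).
\]
So $\|n\|\le\alpha\|p\|$ with $\alpha=\vartheta/(1-\vartheta/2)<1$.
As $p+n=2e$, this implies $p\ne0$.
It also gives $\|\Pi p\|^2=\|p\|^2-\|\Pi_0n\|^2\ge(1-\alpha^2)\|p\|^2$.
Now \eqref{eq:first} yields
\[
\mu-\kappa\le2\eta\,\frac{1+\alpha/2}{\sqrt{1-\alpha^2}}
=\frac{2\eta}{\sqrt{1-\vartheta-\frac34\vartheta^2}}\le\frac{2\eta}{1-\vartheta},
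\]
where the last inequality holds because $\vartheta\le4/7$.
This contradicts $\kappa<\kappa_*$.

\emph{Step 2: a path of configurations.}
For $\tau\in[0,1]$, let
\[
\bar H_\tau=\hat H+\tau(\bar H-\hat H),\qquad \tilde H_\tau=\hat H+\tau(\tilde H-\hat H).
\]
These matrices satisfy \eqref{eq:config}.
By Rellich's theorem, $\tilde H_\tau$ has a continuous orthonormal eigenbasis $u_j(\tau)$, with continuous eigenvalues $\ell_j(\tau)$.
Since $\eta<\mu/2$, Weyl's inequality shows that $\ell_j(\tau)\ne\pm\mu/2$ for all $j$ and $\tau$.

The invariant subspace $V$ is a direct sum of subspaces of the eigenspaces of $\tilde H$.
Grassmannians are path connected.
So, keeping $\tau=1$, we can move each summand within its eigenspace until $V=\operatorname{span}\{u_j(1):j\in J\}$ for some index set $J$.
By admissibility, $J$ contains every $j$ with $\ell_j(1)<-\mu/2$ and no $j$ with $\ell_j(1)>\mu/2$.
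We then decrease $\tau$ to $0$, taking $V=\operatorname{span}\{u_j(\tau):j\in J\}$.

This is a continuous path of configurations.
At its end $R\bar H_0=|\hat H|$, so $\sigma\le1-\beta\mu$ there.
The norm $\sigma$ is continuous along the path and avoids $(1-\beta\kappa_*,1]$.
Hence $\sigma\le1-\beta\kappa_*$ for the given configuration.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
Let $P=\cP_{U_0}$, $S=\|P\Pi\|$ and $x=\eta/\mu\le2/5$.
We first bound $S$.
Since $\Pi=\hat H\hat H^\dagger$ and $P$ commutes with $\tilde H$,
\[
P\Pi=(\tilde HP)(P\Pi)\hat H^\dagger-P(\tilde H-\hat H)\hat H^\dagger.
\]
Weyl's inequality gives $\|\tilde HP\|\le\eta$.
Thus $S\le xS+x$, and so $S\le2/3$.

We sharpen this bound with the commutator device behind the $\sin2\Theta$ theorem of \cite{DK}:
\[
\mu\|\Pi P\Pi_0\|\le\|\hat HP\Pi_0\|=\|[\hat H,P]\Pi_0\|\le\big\|[\hat H-\tilde H,P-\tfrac12I]\big\|\le\eta.
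\]
If $e\in\operatorname{Im}\Pi$ is a unit eigenvector of $\Pi P\Pi$ with eigenvalue $S^2$, then
\[
S^2=\|Pe\|^2=S^4+\|\Pi_0Pe\|^2\le S^4+x^2.
\]
From $S^2(1-S^2)\le4/25$ and $S^2<1/2$ we get $S^2\le1/5$.
Therefore $S^2\le x^2/(1-S^2)\le\frac54x^2$.

The matrix $I-\beta R\tilde H$ preserves $U_0$ and $U_0^\perp$.
On $U_0^\perp$ it equals $I-\beta|\tilde H|$, and the eigenvalues of $|\tilde H|$ there lie in $[\mu-\eta,L+\eta]$.
Since $\beta\le2/(L+\mu)$, its norm on $U_0^\perp$ is at most $A:=1-\beta\mu+\beta\eta$.
Its norm on $U_0$ is at most $1+\beta\eta=A+\beta\mu$.
For any unit vector $e\in\operatorname{Im}\Pi$, orthogonality gives
\begin{align*}
\|(I-\beta R\tilde H)e\|^2&\le A^2+S^2\big(2A\beta\mu+\beta^2\mu^2\big)\\
&\le A^2+\tfrac52x\,A\beta\eta+\tfrac54\beta^2\eta^2\le(A+\beta\eta)^2,
\end{align*}
where the last step uses $\frac52x\le1$ and $\beta\eta\le A$.
Replacing $\tilde H$ by $\bar H$ changes the norm by at most $\beta b$.
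Hence
\[
\|(I-\beta R\bar H)\Pi\|\le1-\beta\mu+\beta(2\eta+b)=1-\beta\big(\mu-\tfrac52Mr-3\varepsilon\big).\qedhere
\]
\end{proof}

\end{document}
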